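# SHARP PARAMETER BOUNDS FOR THE SELF-ADAPTIVE POPOV SUBGRADIENT EXTRAGRADIENT METHOD IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sunthrayuth, Rehman and Kumam introduced a Popov subgradient extragradient method in 2-uniformly convex and uniformly smooth Banach spaces. Its stepsize rule contains a parameter $\mu<(\sqrt2-1)/\delta$, where $\delta$ is the convexity constant of the space. We determine how far this range can be enlarged. Call $\mu$ admissible if, on every solvable monotone Lipschitz problem, the iterates are asymptotically regular, their Lyapunov distance to each solution converges, and their weak cluster points are solutions. This gives weak convergence when the duality mapping is weakly sequentially continuous. We prove that every $\mu<\sqrt2/(3\delta)$ is admissible, that no $\mu>8\sqrt2/(17\delta)$ is, and that both constants are optimal over this class of spaces. The admissible range is exactly $\mu<\sqrt2/3$ in Hilbert spaces of dimension at least two. It is exactly $\mu\le\sqrt2(p-1)/3$ in $L_p$ spaces of dimension at least four, $1<p<2$. We also give a rule that does not need $\delta$, with threshold $1$ in every space of the class of dimension at least three.

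**Keywords.** Popov's method; Variational inequality problem; Self-adaptive stepsize; Sharp constant; Banach space.

## 1. INTRODUCTION

Let $C$ be a nonempty, closed and convex subset of a real Banach space $E$, and let $A:E\to E^*$. The *variational inequality problem* asks for $z\in C$ with
$$\langle x-z,Az\rangle\ge0,\quad\forall x\in C. \tag{1.1}$$
We write $VI(C,A)$ for its set of solutions.

For a monotone, $L$-Lipschitz mapping in a Hilbert space, Korpelevich's *extragradient method* [1] uses two projections onto $C$ and two values of $A$ per iteration. *Popov's method* [2],
$$x_{n+1}=P_C(x_n-\lambda Ay_n),\qquad y_{n+1}=P_C(x_{n+1}-\lambda Ay_n), \tag{1.2}$$
saves one value of $A$. Following Censor, Gibali and Reich [3], Malitsky and Semenov [4] replaced the first projection in (1.2) by a projection onto a half-space.

The original restriction on (1.2) was $\lambda L<1/3$. The constant $\sqrt2-1$ appears in Semenov's Bregman version [5], and the Euclidean analyses in [6, 7] allow $\lambda L<1/2$. For the related forward-reflected-backward splitting, Shehu [8] shows that the constant $1/2$ is sharp.

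When $L$ is unknown, one can use a nonincreasing stepsize of the form
$$\lambda_{n+1}=\min\left\{\lambda_n,\ \frac{\Psi(\|x_{n+1}-y_n\|,\|y_n-y_{n-1}\|)}{2\langle x_{n+1}-y_n,Ay_{n-1}-Ay_n\rangle}\right\}, \tag{1.3}$$
keeping $\lambda_n$ if the denominator is not positive. Vedel, Sandrakov and Semenov [9] used $\Psi(a,d)=\tau(a^2+d^2)$ with $\tau<1/3$; see also [10]. Sunthrayuth, Rehman and Kumam [11] carried the half-space method over to 2-uniformly convex and uniformly smooth spaces. They took
$$\Psi(a,d)=\mu\Big(\sqrt2\,a^2+\tfrac1{\sqrt2}\,d^2\Big) \tag{1.4}$$
with $0<\mu<(\sqrt2-1)/\delta$, where $\delta$ is the constant in (2.4) below.

How large can $\mu$ be, and must it depend on $\delta$? Results for constant steps do not settle this. The rule (1.3) observes only one component of $Ay_{n-1}-Ay_n$, and it need not make $\lambda_nL$ small. We know of no earlier sharp range for these rules.

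We obtain the following ranges for monotone Lipschitz problems. Admissibility is the convergence property described in the abstract and stated in Definition 3.1.

| Space | Admissible $\mu>0$ in (1.4) |
|---|---|
| any 2-uniformly convex, uniformly smooth space | all $\mu<\frac{\sqrt2}{3\delta}$, and no $\mu>\frac{8\sqrt2}{17\delta}$ |
| Hilbert space, dimension $\ge2$ | exactly $\mu<\frac{\sqrt2}{3}$ |
| $L_p$ or $\ell_p$, $1<p<2$, dimension $\ge4$ | exactly $\mu\le\frac{\sqrt2}{3}(p-1)$ |
| $\mathbb R$ | exactly $\mu<\frac{8\sqrt2}{17}$ |

We prove these results for a whole family of quadratic numerators $\Psi$, with or without the half-space. For example, the bound $\tau<1/3$ improves to $\tau<2/5$ in Hilbert spaces, and this is exact in dimension at least two. Except for the larger range on $\mathbb R$, the convergence results also cover pseudo-monotone mappings satisfying the closedness condition (A4) below.

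The convergence proof combines the energy inequality of [11] with the standard stability estimate for prox-mappings (cf. [12]). The lower bounds come from periodic orbits that the stepsize rule does not detect. The main orbit is a small deformation of a hexagon formed by six edges of a cube. We transplant it to a Banach space as an exact orbit of an affine monotone problem, and the failure persists on an open set of initial points and stepsizes.

Section 2 collects the geometric tools. Section 3 proves the convergence and failure theorems. Section 4 gives two examples that settle the endpoints and then states the exact ranges.

## 2. PRELIMINARIES

Throughout, $E\ne\{0\}$ is a real, 2-uniformly convex and uniformly smooth Banach space. It is reflexive. Its normalized duality mapping $J$ is a bijection onto $E^*$ and is uniformly continuous on bounded sets. The maps $J$ and $J^{-1}$ are the gradients of $\frac12\|\cdot\|^2$ on $E$ and $E^*$. The Euclidean inner product and norm of $\mathbb R^k$ are written $w\cdot w'$ and $|w|$.

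The *Lyapunov function* $\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$ satisfies
$$\phi(x,y)+\phi(y,x)=2\langle x-y,Jx-Jy\rangle, \tag{2.1}$$
$$\phi(x,y)=\phi(x,u)+\phi(u,y)+2\langle x-u,Ju-Jy\rangle. \tag{2.2}$$
For a nonempty, closed and convex set $K$ and $u\in K$, the *generalized projection* [13] is characterized by
$$u=\Pi_KJ^{-1}f\iff\langle x-u,f-Ju\rangle\le0,\quad\forall x\in K. \tag{2.3}$$
We denote by $\delta=\delta(E)$ the least constant for which
$$\|x-y\|^2\le\delta\,\phi(x,y),\quad\forall x,y\in E. \tag{2.4}$$
It is finite (see [11, Lemma 2.13]), and it equals $1$ in Hilbert spaces.

**Lemma 2.1.** *The number $\delta$ is also the least constant for which*
$$\|x-y\|^2\le\delta\langle x-y,Jx-Jy\rangle,\quad\forall x,y\in E. \tag{2.5}$$
*In particular, $J^{-1}$ is Lipschitz continuous.*

*Proof.* By (2.1), inequality (2.4) implies (2.5) with the same constant. The converse follows from
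$$\phi(x,y)=2\int_0^1\langle x-y,J(y+s(x-y))-Jy\rangle\,ds.\qquad\square$$

The first assertion of the next lemma is classical. We follow its derivation from Hanner's inequality in [14], keeping the remainder term.

**Lemma 2.2.** *Let $E=L_p$ over any measure space, $1<p<2$. Then $\delta\le1/(p-1)$. Moreover, if $\{u_n\}$ and $\{v_n\}$ are bounded and $\phi(u_n,v_n)-(p-1)\|u_n-v_n\|^2\to0$, then $\|u_n-v_n\|\to0$.*

*Proof.* For $s,t\ge0$ put
$$G(s,t)=\Big(\frac{(s+t)^p+|s-t|^p}{2}\Big)^{2/p}-s^2-(p-1)t^2 .$$
We claim that $G(s,t)>0$ when $t>0$. If $t\le s$, we may take $s=1$. The binomial coefficients $\binom p{2j}$ are positive, so the quantity in the large parentheses exceeds $1+p(p-1)t^2/2$. Bernoulli's inequality gives the claim. If $t>s$, the symmetry of the first term gives $G(s,t)\ge(2-p)(t^2-s^2)>0$.

Hanner's inequality [15] states that
$$\|u+h\|^p+\|u-h\|^p\ge(\|u\|+\|h\|)^p+\big|\|u\|-\|h\|\big|^p .$$
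Together with the power mean inequality, it yields
$$\|u+h\|^2+\|u-h\|^2-2\|u\|^2-2(p-1)\|h\|^2\ge2G(\|u\|,\|h\|).$$
Thus $f(s)=\|y+s(x-y)\|^2-(p-1)s^2\|x-y\|^2$ is convex, and
$$\begin{aligned}\phi(x,y)-(p-1)\|x-y\|^2&=f(1)-f(0)-f'(0)\\&\ge f(1)+f(0)-2f(\tfrac12)\ge2G\Big(\frac{\|x+y\|}2,\frac{\|x-y\|}2\Big).\end{aligned}$$
Since $G$ is continuous, both assertions follow. $\square$

We also use the following standard fact.

**Lemma 2.3.** *Let $\{s_n\},\{t_n\},\{r_n\}$ be nonnegative, with $\sum r_n<\infty$ and $s_{n+1}\le s_n-t_n+r_n$ for all large $n$. Then $\{s_n\}$ converges and $\sum t_n<\infty$.*

Euclidean orbits will be transplanted to $E$ by means of the next notion.

**Definition 2.4.** A *$k$-chart* of $E$ consists of a point $z\in E$ and linear maps $T:\mathbb R^k\to E^*$ and $U:\mathbb R^k\to E$ such that $\langle Uw,Tw'\rangle=w\cdot w'$ for all $w,w'$, and
$$\chi(w):=J^{-1}(Jz+Tw)=z+Uw+o(|w|)\quad\text{as }w\to0.$$
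Its *stretch* is $\min_j\|U\mathbf e_j\|^2$, where $\mathbf e_1,\dots,\mathbf e_k$ is the standard basis.

By (2.5), the stretch of a chart is at most $\delta$.

**Lemma 2.5.**

(i) *$E$ has 1-charts with stretch arbitrarily close to $\delta$.*

(ii) *If $\dim E\ge3$, then $E$ has a 3-chart.*

(iii) *If $E=L_p$, $1<p<2$, and $\dim E\ge4$, then $\delta=1/(p-1)$ and $E$ has a 3-chart with stretch $\delta$.*

(iv) *If $E$ is the $\ell_2$-sum of three or more copies of a space $F$, then $\delta(E)=\delta(F)$ and $E$ has 3-charts with stretch arbitrarily close to $\delta$.*

*Proof.* A Lipschitz map from $\mathbb R^k$ into a reflexive space is Fréchet differentiable almost everywhere, and for $k=1$ it is the integral of its derivative [16, Chapters 5 and 6].

(i) Let $0<\delta'<\delta$. By Lemma 2.1, there are $x,y$ with $\|x-y\|^2>\delta'\langle x-y,f\rangle$, where $f=Jx-Jy$. The curve $g(s)=J^{-1}(Jy+sf)$ is Lipschitz, and
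$$\int_0^1\|g'(s)\|^2ds\ge\|x-y\|^2>\delta'\int_0^1\langle g'(s),f\rangle\,ds .$$
Hence some derivative $h=g'(s)$ satisfies $\|h\|^2>\delta'\langle h,f\rangle$. Then $h\ne0$, and (2.5) gives $c:=\langle h,f\rangle>0$. Take $z=g(s)$, $Tw=wf/\sqrt c$ and $Uw=wh/\sqrt c$.

(ii) Choose an injective linear map $T_0:\mathbb R^3\to E^*$ and put $\chi_0=J^{-1}T_0$. The Lipschitz map $T_0^*\chi_0$ is the gradient of the superlinear convex function $\frac12\|T_0w\|^2$, so it maps onto $\mathbb R^3$. By the area formula, its derivative is invertible on a set of positive measure.

Choose $w_0$ in this set at which $\chi_0$ is differentiable. The Hessian $H=T_0^*D\chi_0(w_0)$ is symmetric and positive definite. Take $z=\chi_0(w_0)$, $T=T_0H^{-1/2}$ and $U=D\chi_0(w_0)H^{-1/2}$.

(iii) Let $q=p/(p-1)$. Choose disjointly supported functions $f_1,\dots,f_4\ge0$ with $\|f_i\|^p=1/4$. For $c_i>0$,
$$J^{-1}\Big(\sum_ic_if_i^{p-1}\Big)=\Big(\frac14\sum_ic_i^q\Big)^{2/q-1}\sum_ic_i^{q-1}f_i. \tag{2.6}$$
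Let $W$ be the $4\times3$ matrix with columns $(1,1,-1,-1)$, $(1,-1,1,-1)$ and $(1,-1,-1,1)$. Put
$$z=\sum_if_i,\qquad Tw=\frac1{\sqrt{q-1}}\sum_i(Ww)_if_i^{p-1},\qquad Uw=\sqrt{q-1}\sum_i(Ww)_if_i .$$
Each column of $W$ has sum zero, so the first factor on the right of (2.6) contributes no linear term to $\chi$. Thus $D\chi(0)=U$. Also $\langle Uw,Tw'\rangle=\frac14Ww\cdot Ww'=w\cdot w'$.

The entries of $W$ are $\pm1$, so $\|U\mathbf e_j\|^2=q-1=1/(p-1)$. Lemma 2.2 completes the proof.

(iv) On an $\ell_2$-sum, $J$ acts coordinatewise and $\phi$ is the sum of the coordinate Lyapunov functions. Hence $\delta(E)=\delta(F)$. Place a 1-chart of $F$ from (i) in each of three coordinates. $\square$

## 3. MAIN RESULTS

We use the following assumptions.

- **(A1)** $C$ is a nonempty, closed and convex subset of the 2-uniformly convex and uniformly smooth space $E$.
- **(A2)** $A:E\to E^*$ is $L$-Lipschitz and *pseudo-monotone*: $\langle y-x,Ax\rangle\ge0$ implies $\langle y-x,Ay\rangle\ge0$ for all $x,y\in E$.
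- **(A3)** $VI(C,A)\ne\emptyset$.
- **(A4)** If $u_k\in C$, $u_k\rightharpoonup u$ and $\|Au_k\|\to0$, then $u\in VI(C,A)$.

By Minty's lemma, $u\in C$ is a solution if and only if $\langle x-u,Ax\rangle\ge0$ for all $x\in C$. Hence (A4) is automatic for monotone $A$. It also holds if $A$ is weakly sequentially continuous, and in particular if $\dim E<\infty$.

Condition (A4) is not assumed in [11]. The limit taken in [11, (3.23)] needs $\varepsilon_kv_{n_k}\to0$, which is not justified when $Ay_{n_k}\to0$. We use (A4) only for that case.

---

**Algorithm 1.** Self-adaptive Popov method

**Step 0.** Choose $x_0,y_0\in C$ and $\lambda_0,\lambda_1>0$.

**Step 1.** Put $x_1=\Pi_CJ^{-1}(Jx_0-\lambda_0Ay_0)$, $y_1=\Pi_CJ^{-1}(Jx_1-\lambda_1Ay_0)$ and $n=1$.

**Step 2.** Let $K_n$ be either $C$ or
$$T_n=\{x\in E:\langle x-y_n,Jx_n-\lambda_nAy_{n-1}-Jy_n\rangle\le0\},$$
and put $x_{n+1}=\Pi_{K_n}J^{-1}(Jx_n-\lambda_nAy_n)$.

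**Step 3.** With $\Gamma_n=\langle x_{n+1}-y_n,Ay_{n-1}-Ay_n\rangle$, put
$$\lambda_{n+1}=\begin{cases}\min\{\lambda_n,\ N_n/(2\Gamma_n)\}&\text{if }\Gamma_n>0,\\ \lambda_n&\text{otherwise,}\end{cases}$$
and $y_{n+1}=\Pi_CJ^{-1}(Jx_{n+1}-\lambda_{n+1}Ay_n)$. Increase $n$ and return to Step 2.

---

To specify the numerator $N_n$, write
$$a_n=\|x_{n+1}-y_n\|,\qquad d_n=\|y_n-y_{n-1}\|,\qquad\mathcal B_n=\phi(y_n,x_n)+\phi(x_n,y_{n-1}).$$
We consider two rules.

- **(R1)** $N_n=\Psi(a_n,d_n)$, where $\Psi(a,d)=\alpha a^2+\gamma ad+\beta d^2$ with $\alpha,\beta,\gamma\ge0$ and $\beta+\gamma>0$.
- **(R2)** $N_n=\kappa\mathcal B_n$, where $\kappa>0$.

The method of [11] is the case $K_n=T_n$ with (1.4). We omit its stopping test, which requires two consecutive $y_n$ to coincide and is never met in our counterexamples. All results below hold for either choice of $K_n$. Bregman distances, as in (R2), were used earlier in a stepsize rule for the extragradient method [17].

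**Definition 3.1.** A rule is *admissible on $E$* if the following hold for all $C$ and all monotone $A$ satisfying (A1)–(A3), and for all initial data:

- **(P1)** $\|x_n-y_n\|\to0$ and $\|x_{n+1}-x_n\|\to0$;
- **(P2)** $\{\phi(z,x_n)\}$ converges for every $z\in VI(C,A)$;
- **(P3)** every weak cluster point of $\{x_n\}$ lies in $VI(C,A)$.

If $J$ is weakly sequentially continuous, as assumed in [11], then (P2) and (P3) imply weak convergence to a solution. Indeed, $\{x_n\}$ is bounded. For two weak cluster points $u,u'$, the sequence $\langle u-u',Jx_n\rangle$ converges by (P2). Thus $\langle u-u',Ju-Ju'\rangle=0$, and $u=u'$.

For $z\in VI(C,A)$, put
$$\mathcal A_n=\phi(z,x_n)+\phi(x_n,y_{n-1}),\qquad\mathcal S_n=\frac{\|y_n-x_n\|^2+\|x_n-y_{n-1}\|^2}{\delta}.$$
The triangle inequality and (2.4) give
$$d_n^2\le2\delta\mathcal S_n\le2\delta\mathcal B_n. \tag{3.1}$$

**Lemma 3.2.** *Under (A1)–(A3), for every $n\ge1$,*
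$$a_n^2\le\delta\lambda_n\Gamma_n, \tag{3.2}$$
$$\mathcal A_{n+1}\le\mathcal A_n-\mathcal B_n+2\lambda_n\Gamma_n. \tag{3.3}$$

*Proof.* By (2.3), we have $C\subset K_n\subset T_n$. Consequently,
$$\langle x_{n+1}-y_n,Jx_n-\lambda_nAy_{n-1}-Jy_n\rangle\le0, \tag{3.4}$$
$$\langle x-x_{n+1},Jx_n-\lambda_nAy_n-Jx_{n+1}\rangle\le0,\quad\forall x\in C. \tag{3.5}$$
Adding (3.4) to (3.5) with $x=y_n$ gives $\langle x_{n+1}-y_n,Jx_{n+1}-Jy_n\rangle\le\lambda_n\Gamma_n$. Now (2.5) yields (3.2).

Inequality (3.3) is [11, (3.12)] rewritten, and we recall its proof. Pseudo-monotonicity gives $\langle y_n-z,Ay_n\rangle\ge0$. By (2.2) and (3.5) with $x=z$,
$$\phi(z,x_{n+1})\le\phi(z,x_n)-\phi(x_{n+1},x_n)-2\lambda_n\langle x_{n+1}-y_n,Ay_n\rangle .$$
By (2.2) and (3.4),
$$\phi(x_{n+1},x_n)\ge\phi(x_{n+1},y_n)+\phi(y_n,x_n)-2\lambda_n\langle x_{n+1}-y_n,Ay_{n-1}\rangle .$$
These two inequalities give (3.3). $\square$

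**Lemma 3.3.** *Under (A1)–(A3), either rule gives $\inf_n\lambda_n>0$. The ratios $\theta_n=\lambda_n/\lambda_{n+1}$, $n\ge1$, satisfy $\theta_n\ge1$, $\sum(\theta_n-1)<\infty$ and*
$$2\lambda_n\Gamma_n\le\theta_nN_n. \tag{3.6}$$

*Proof.* We have $\Gamma_n\le La_nd_n$, so (3.2) gives $a_n\le\delta\lambda_1Ld_n$. Using (3.1) in the case of (R2), we obtain $N_n\ge ca_nd_n$ with $c>0$ independent of $n$. Hence $\lambda_n\ge\min\{\lambda_1,c/(2L)\}$ for $n\ge1$. The remaining claims follow from Step 3 and the convergence of $\sum(\lambda_n-\lambda_{n+1})$. $\square$

**Lemma 3.4.** *Assume (A1)–(A3). Suppose that $\mathcal S_n\to0$ and that $\{\mathcal A_n\}$ converges for every solution $z$. Then (P1) and (P2) hold. Under (A4), so does (P3).*

*Proof.* Property (P1) is immediate. Both sequences of iterates are bounded, so (2.1) gives $\phi(x_n,y_{n-1})\to0$. This proves (P2).

We also have $\|Jx_n-Jy_n\|\to0$ and $\|Ay_n-Ay_{n-1}\|\to0$. Since $C\subset T_n$ and $\inf\lambda_n>0$,
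$$\liminf_{n\to\infty}\langle x-y_n,Ay_n\rangle\ge0,\quad\forall x\in C. \tag{3.7}$$
Let $x_{n_k}\rightharpoonup u$. Then $u_k:=y_{n_k}\rightharpoonup u\in C$. If $\liminf\|Au_k\|=0$, then $u$ is a solution by (A4).

Otherwise, for large $k$, choose a bounded sequence $\{h_k\}$ with $\langle h_k,Au_k\rangle=1$. Fix $x\in C$. By (3.7), there are $\varepsilon_k\to0$ with $\langle x+\varepsilon_kh_k-u_k,Au_k\rangle\ge0$. Pseudo-monotonicity gives
$$\langle x+\varepsilon_kh_k-u_k,A(x+\varepsilon_kh_k)\rangle\ge0 .$$
In the limit, $\langle x-u,Ax\rangle\ge0$, and Minty's lemma applies. $\square$

**Theorem 3.5.** *Assume (A1)–(A3) and one of the following conditions.*

(i) *Rule (R1) is used and $\delta\,\Psi(1,2)<2$.*

(ii) *Rule (R1) is used, $E=L_p$ with $1<p<2$, and $\Psi(1,2)=2(p-1)$.*

(iii) *Rule (R1) is used, $E=\mathbb R$, $A$ is monotone and $\Psi(2,3)<8$.*

(iv) *Rule (R2) is used and $\kappa<1$.*

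*Then (P1) and (P2) hold. Under (A4), property (P3) holds too. If in addition $J$ is weakly sequentially continuous, then $\{x_n\}$ converges weakly to a solution.*

*Proof.* In each case we verify the hypotheses of Lemma 3.4.

(i) Put $\alpha'=\alpha+\gamma$ and $\beta'=\beta+\gamma/4>0$. Since $ad\le a^2+d^2/4$,
$$\Psi(a,d)\le\alpha'a^2+\beta'd^2,\qquad\alpha'+4\beta'=\Psi(1,2).$$
By (3.2), the term $\alpha'a_n^2$ can be absorbed into the left side of (3.6):
$$(2-\theta_n\alpha'\delta)\lambda_n\Gamma_n\le\theta_n\beta'd_n^2 .$$
We have $\alpha'\delta<2$ and $\theta_n\to1$. Thus (3.1) gives, for large $n$,
$$2\lambda_n\Gamma_n\le\sigma_n\mathcal S_n,\qquad\sigma_n=\frac{4\theta_n\beta'\delta}{2-\theta_n\alpha'\delta}. \tag{3.8}$$
The hypothesis says that $\lim\sigma_n<1$. By (3.3), $\mathcal A_{n+1}\le\mathcal A_n-(1-\sigma_n)\mathcal B_n$ for large $n$. Lemma 2.3 shows that $\{\mathcal A_n\}$ converges and $\sum\mathcal B_n<\infty$.

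(ii) By Lemma 2.2 and (i), we may assume $\delta=1/(p-1)$. Inequality (3.8) remains valid for large $n$, and now
$$\varepsilon_n:=\sigma_n-1=\frac{2(\theta_n-1)}{2-\theta_n\alpha'\delta}$$
is nonnegative and summable. By (3.3),
$$\mathcal A_{n+1}\le\mathcal A_n-(\mathcal B_n-\mathcal S_n)+\varepsilon_n\mathcal S_n. \tag{3.9}$$
From $\|y_n-x_n\|\le a_n+\|x_{n+1}-z\|+\|x_n-z\|$ and (2.4), we get $\mathcal S_n\le3(\mathcal A_n+\mathcal A_{n+1})$. Hence
$$(1-3\varepsilon_n)\mathcal A_{n+1}\le(1+3\varepsilon_n)\mathcal A_n .$$
It follows that $\{\mathcal A_n\}$ is bounded, and so are $\{\mathcal S_n\}$, $\{x_n\}$ and $\{y_n\}$. Lemma 2.3 applied to (3.9) shows that $\{\mathcal A_n\}$ converges and $\mathcal B_n-\mathcal S_n\to0$. By Lemma 2.2, $\mathcal S_n\to0$.

(iii) Write $e_n=x_{n+1}-y_n$, $b_n=y_n-x_n$ and $h_n=y_n-y_{n-1}$, so that $h_{n+1}=e_n+b_{n+1}$. Choose $s>3/2$ with $\Psi(1,s)<2$. All statements below are for large $n$.

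By (3.2) and (3.6), $2e_n^2\le\theta_n\Psi(|e_n|,|h_n|)$, which forces $|h_n|\ge s|e_n|$. If $e_n\ne0$, then $\Gamma_n>0$, and monotonicity gives $e_nh_n<0$. Therefore
$$e_nh_n\le-se_n^2. \tag{3.10}$$
In particular, $x_{n+1}$ lies between $y_{n-1}$ and $y_n$. It belongs to $C$, so $x_{n+1}=P_C(x_n-\lambda_nAy_n)$.

We claim that $|b_{n+1}|\le|x_{n+1}-x_n|=|b_n+e_n|$. If $x_n-\lambda_nAy_n\in C$, then
$$|b_{n+1}|\le\lambda_{n+1}|Ay_n|\le|x_{n+1}-x_n| .$$
Otherwise, since $x_n\in C$, the point $x_{n+1}$ is an endpoint of $C$ at which $-Ay_n$ points outward. Then $b_{n+1}=0$. This proves the claim.

Put $V_n=(b_n+e_n)^2+e_n^2$. The claim and (3.10) give
$$V_{n+1}=b_{n+1}^2+2h_{n+1}e_{n+1}-2e_ne_{n+1}+2e_{n+1}^2\le V_n-(2s-3)e_{n+1}^2 .$$
Hence $\sum e_n^2<\infty$. Finally, by (3.1),
$$2\lambda_n\Gamma_n\le2\lambda_1L|e_n||h_n|\le\tfrac12\mathcal B_n+4\lambda_1^2L^2e_n^2 .$$
Insert this in (3.3) and apply Lemma 2.3.

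(iv) By (3.3) and (3.6), $\mathcal A_{n+1}\le\mathcal A_n-(1-\kappa\theta_n)\mathcal B_n$. Apply Lemma 2.3. $\square$

We turn to the lower bounds.

**Definition 3.6.** A *strict cycle* of period $m\ge2$ in $\mathbb R^k$ consists of two $m$-periodic sequences $\{\xi_n\}$, $\{\eta_n\}$ and a matrix $R$ with $w\cdot Rw\ge0$ for all $w$, subject to two conditions for every $n$. First,
$$\xi_{n+1}=\xi_n-R\eta_n\ne\xi_n .$$
Second, the vector $\omega_n=\xi_n-R\eta_{n-1}-\eta_n$ satisfies
$$(w-\eta_n)\cdot\omega_n<0,\quad\forall w\in\{0\}\cup\{\xi_j\}_j\cup\{\eta_j:j\not\equiv n\ (\mathrm{mod}\ m)\}. \tag{3.11}$$

Given also a $k$-chart, put
$$\bar N_n=\begin{cases}\Psi\big(\|U(\xi_{n+1}-\eta_n)\|,\|U(\eta_n-\eta_{n-1})\|\big)&\text{for (R1)},\\ \kappa\big(|\eta_n-\xi_n|^2+|\xi_n-\eta_{n-1}|^2\big)&\text{for (R2)}.\end{cases}$$

**Lemma 3.7.** *Suppose that a strict cycle of period $m$ and a chart of $E$ satisfy*
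$$2(\xi_{n+1}-\eta_n)\cdot R(\eta_{n-1}-\eta_n)<\bar N_n,\quad\forall n. \tag{3.12}$$
*Then there are a bounded, closed and convex set $C\subset E$ and a continuous affine monotone mapping $A$, with a zero in $C$, having the following property. For all $(x_0,y_0,\lambda_0,\lambda_1)$ in a nonempty open subset of $E^2\times(0,\infty)^2$, the iterates $(x_n,y_n)_{n\ge1}$ are $m$-periodic and $x_{n+1}\ne x_n$. If $R$ is skew-symmetric, so is the linear part of $A$.*

*Proof.* Define $Q:E\to\mathbb R^k$ by $Qx\cdot w=\langle x,Tw\rangle$, so that $QU=I$. Fix any $\lambda>0$ and put
$$Ax=\lambda^{-1}TRQ(x-z).$$
Then $Az=0$ and $\lambda\langle x-x',Ax-Ax'\rangle=Q(x-x')\cdot RQ(x-x')$. This proves the assertions about $A$.

*The orbit.* The map $\Theta(w)=Q(\chi(w)-z)$ is continuous, and $\Theta(w)=w+o(|w|)$. For small $\varepsilon>0$, the map $w\mapsto\varepsilon\eta_n+w-\Theta(w)$ sends the closed ball with center $\varepsilon\eta_n$ and radius $\varepsilon$ into itself. Brouwer's theorem gives points $w_n$, chosen periodically, with
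$$\Theta(w_n)=\varepsilon\eta_n,\qquad w_n=\varepsilon\eta_n+o(\varepsilon).$$
Put $\hat x_n=\chi(\varepsilon\xi_n)$ and $\hat y_n=\chi(w_n)$. We obtain the exact identity
$$\lambda A\hat y_n=\varepsilon TR\eta_n=J\hat x_n-J\hat x_{n+1}\ne0. \tag{3.13}$$
We also have $\hat x_n=z+\varepsilon U\xi_n+o(\varepsilon)$, $\hat y_n=z+\varepsilon U\eta_n+o(\varepsilon)$ and
$$\nu_n:=J\hat x_n-\lambda A\hat y_{n-1}-J\hat y_n=\varepsilon T\omega_n+o(\varepsilon).$$
For $w,w'=O(\varepsilon)$, integrating the gradient of the squared dual norm gives
$$\phi(\chi(w),\chi(w'))=2\int_0^1\big\langle\chi(w+s(w'-w))-\chi(w),T(w'-w)\big\rangle ds=|w-w'|^2+o(\varepsilon^2).$$

Let $\hat\Gamma_n$ and $\hat N_n$ be computed from the points $\hat x_j,\hat y_j$. By these expansions, $2\lambda\hat\Gamma_n/\varepsilon^2$ and $\hat N_n/\varepsilon^2$ tend to the two sides of (3.12). Using also (3.11), we fix $\varepsilon$ so small that, for every $n$,
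$$2\lambda\hat\Gamma_n<\hat N_n, \tag{3.14}$$
$$\langle x-\hat y_n,\nu_n\rangle<0,\quad\forall x\in\{z\}\cup\{\hat x_j\}_j\cup\{\hat y_j:j\not\equiv n\}. \tag{3.15}$$

*The feasible set.* Choose $\rho>0$ such that the finitely many inequalities (3.15) persist when $x$ and $\nu_n$ are each moved by at most $\rho$. Let $C$ be the closed convex hull of $z$, the points $\hat y_j$, and the balls of radius $\rho$ about the points $\hat x_j$. By (2.3),
$$\Pi_CJ^{-1}(J\hat y_n+\nu)=\hat y_n\quad\text{whenever }\|\nu-\nu_n\|\le\rho. \tag{3.16}$$

*The iteration.* For initial data near $(\hat x_0,\hat y_0,\lambda,\lambda)$, define
$$Jx_1=Jx_0-\lambda_0Ay_0,\qquad y_n=\hat y_n,\qquad Jx_{n+1}=Jx_n-\lambda_1A\hat y_n\quad(n\ge1).$$
By (3.13), the vectors $A\hat y_n$ are nonzero and sum to zero over a period. Thus these sequences are periodic for $n\ge1$, with $x_{n+1}\ne x_n$. They depend continuously on the data, and $x_n=\hat x_n$ for the unperturbed data.

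By periodicity, the following are finitely many conditions. They therefore hold for all $n\ge1$ on one neighborhood of the unperturbed data:
$$x_0,y_0,x_n\in C,\qquad\|Jx_n-\lambda_1Ay_{n-1}-J\hat y_n-\nu_n\|\le\rho,\qquad2\lambda_1\Gamma_n<N_n .$$
Here we restrict $y_0$ to the part of its neighborhood lying in the interior of $C$. That part is open and nonempty, because $C$ is convex with nonempty interior.

The first condition shows that the projections defining $x_n$ act as the identity. The second and (3.16) show that the projection defining $y_n$ returns $\hat y_n$. The third keeps the stepsize equal to $\lambda_1$. By induction, these sequences are the ones generated by Algorithm 1. $\square$

When the conclusion of Lemma 3.7 holds, we say that the rule *cycles robustly* on $E$. Such a rule is not admissible, and the resulting iterates do not converge weakly.

**Theorem 3.8.**

(i) *Let $E$ be an $L_p$ space with $1<p<2$ and $\dim E\ge4$, or an $\ell_2$-sum of three or more copies of one space. If $\delta\,\Psi(1,2)>2$, then (R1) cycles robustly.*

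(ii) *If $\dim E\ge3$ and $\kappa>1$, then (R2) cycles robustly.*

(iii) *On every $E$, if $\delta\,\Psi(2,3)>8$, then (R1) cycles robustly.*

*In (i) and (ii), the period is six and the linear part of $A$ is skew-symmetric.*

*Proof.* For $0<t<1/2$, the matrix
$$\begin{pmatrix}1&t&-t\\t&1&t\\-t&t&1\end{pmatrix}$$
has the positive eigenvalues $1+t$, $1+t$ and $1-2t$. Let $v_0,v_1,v_2$ be the columns of its positive square root. They tend to the standard basis as $t\to0$. Extend them by $v_{n+3}=-v_n$. Then
$$|v_n|=1,\qquad v_n\cdot v_{n+1}=t,\qquad v_n\cdot v_{n+2}=-t,\quad\forall n .$$
Hence there is an orthogonal matrix $S$ with $Sv_n=v_{n+1}$. Put
$$\eta_n=-(v_n+v_{n+1}+v_{n+2}),\qquad\xi_n=\tfrac12(\eta_{n-1}+\eta_n),\qquad R=\tfrac12(S^{-1}-S).$$
The matrix $R$ is skew-symmetric, and $\eta_{n+1}-\eta_n=2v_n$. It follows that
$$R\eta_n=-v_{n-1}-v_n=\xi_n-\xi_{n+1}\ne0,\qquad\omega_n=v_{n-2}=-v_{n+1}.$$
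For $j=1,\dots,5$, the numbers $(\eta_{n+j}-\eta_n)\cdot\omega_n$ are
$$-2t,\quad-2(1+t),\quad-2(1+2t),\quad-2(1+t),\quad-2t .$$
All are negative. Each $\xi_j$ is the midpoint of two distinct vertices, and $0$ is the mean of all six. Thus (3.11) holds, and we have a strict cycle. On this cycle,
$$\xi_{n+1}-\eta_n=v_n,\qquad\eta_n-\xi_n=\xi_n-\eta_{n-1}=v_{n-1},$$
and the left side of (3.12) is
$$2v_n\cdot(v_n-v_{n-2})=2(1+t).$$

(i) By Lemma 2.5, there is a 3-chart whose stretch $\delta'$ satisfies $\delta'\Psi(1,2)>2$. As $t\to0$, each of the numbers $\bar N_n=\Psi(\|Uv_n\|,2\|Uv_{n-1}\|)$ has a limit of at least $\delta'\Psi(1,2)$. Hence (3.12) holds for small $t$, and Lemma 3.7 applies.

(ii) Take any 3-chart. Here $\bar N_n=2\kappa$, so (3.12) holds for small $t$.

(iii) For $0<t<1$, take
$$\xi_n=(-1)^n,\qquad\eta_n=(3-t)(-1)^n,\qquad R=\frac2{3-t}.$$
Then $\omega_n=t(-1)^n$, and this is a strict cycle in $\mathbb R$. For a 1-chart of stretch $\delta'$, condition (3.12) reads
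$$8(4-t)<\delta'\,\Psi(4-t,6-2t).$$
By Lemma 2.5(i), we can arrange $\delta'\Psi(2,3)>8$. The condition then holds for small $t$. $\square$

**Remark 3.9.** Theorems 3.5(iv) and 3.8(ii) show that the threshold of (R2) is $\kappa=1$ whenever $\dim E\ge3$. This rule requires neither $L$ nor $\delta$.

It is also at least as permissive as any rule covered by Theorem 3.5(i). If such a rule keeps the stepsize at index $n$, then (3.8) holds with $\theta_n=1$. At the same iterates, (R2) with $\kappa=4\beta'\delta/(2-\alpha'\delta)<1$ therefore keeps it too.

## 4. EXAMPLES AND EXACT RANGES

Two explicit problems settle the remaining endpoints. In both, $\lambda_0=\lambda_1=\lambda>0$ is arbitrary.

**Example 4.1.** Identify the Euclidean plane with $\mathbb C$. Put
$$y_n=e^{in\pi/4},\qquad x_n=\tfrac12(y_{n-1}+y_n),\qquad Ax=-\frac{i}{\sqrt2\,\lambda}\,x,$$
and let $C$ be the regular octagon with vertices $y_n$. The mapping $A$ is monotone, and $0$ is a solution. With $v_n=\frac12(y_{n+1}-y_n)$, we have $\lambda Ay_n=-v_{n-1}-v_n$. Hence
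$$x_n-\lambda Ay_n=x_{n+1}\in C,\qquad x_n-\lambda Ay_{n-1}-y_n=v_{n-2}=-iv_n .$$
The vector $-iv_n$ is an outward normal to the edge $[y_n,y_{n+1}]$. Thus $y_n=P_C(x_n-\lambda Ay_{n-1})$. Moreover,
$$a_n=|v_n|,\qquad d_n=2|v_n|,\qquad\lambda\Gamma_n=v_n\cdot(v_n-v_{n-2})=|v_n|^2 .$$
If $\Psi(1,2)\ge2$, rule (R1) never reduces the stepsize, and Algorithm 1 runs around the octagon forever. Composing $A$ with an orthogonal projection gives the same orbit in every Hilbert space of dimension at least two.

Here $\lambda L=1/\sqrt2$, well above $1/2$. The rule accepts this step because it does not see the component of $Ay_{n-1}-Ay_n$ normal to the edge.

**Example 4.2.** Let $C=E=\mathbb R$ and $Ax=2x/(3\lambda)$. The sequences $x_n=(-1)^n$ and $y_n=3(-1)^n$ satisfy (1.2), with $a_n=4$, $d_n=6$ and $\lambda\Gamma_n=16$. If $\Psi(2,3)\ge8$, rule (R1) keeps the stepsize, so Algorithm 1 generates these sequences.

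Combining these examples with Theorems 3.5 and 3.8 and Lemma 2.5(iii), we obtain the following classification.

**Theorem 4.3.** *Consider Algorithm 1 with rule (R1).*

(i) *On every nonzero 2-uniformly convex and uniformly smooth space, the rule is admissible if $\alpha+2\gamma+4\beta<2/\delta$. It is not admissible if $4\alpha+6\gamma+9\beta>8/\delta$.*

(ii) *On a Hilbert space of dimension at least two, it is admissible if and only if $\alpha+2\gamma+4\beta<2$.*

(iii) *On an $L_p$ space of dimension at least four, $1<p<2$, it is admissible if and only if $\alpha+2\gamma+4\beta\le2(p-1)$.*

(iv) *On $\mathbb R$, it is admissible if and only if $4\alpha+6\gamma+9\beta<8$.*

For the rule (1.4), we have $\Psi(1,2)=3\sqrt2\,\mu$ and $\Psi(2,3)=17\mu/\sqrt2$. This gives the table in the Introduction and, with Theorem 3.8(i), the next result.

**Corollary 4.4.** *Let $\mu^*(E)$ be the supremum of the values of $\mu$ for which the method of [11] is admissible on $E$. Then*
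$$\frac{\sqrt2}{3}\le\delta(E)\,\mu^*(E)\le\frac{8\sqrt2}{17}.$$
*The upper bound is attained by $\mathbb R$. The lower bound is attained by the spaces in Theorem 4.3(ii) and (iii), and by $\ell_2$-sums of three or more copies of one space.*

**Example 4.5.** Let $E$ be the $\ell_2$-sum of countably many copies of $\ell_p^4$, $1<p<2$. Its duality mapping acts continuously on each finite-dimensional coordinate and preserves norms, so it is weakly sequentially continuous. Thus $E$ is an infinite-dimensional space satisfying every assumption of [11], and $\delta=1/(p-1)$ can be any number greater than $1$.

On this space, the method of [11] converges weakly on all solvable monotone Lipschitz problems if $\mu<\sqrt2/(3\delta)$. It cycles robustly if $\mu>\sqrt2/(3\delta)$. In particular, no single $\mu>0$ works in all the spaces considered in [11].

## 5. CONCLUSION

For monotone Lipschitz problems, and for pseudo-monotone ones satisfying (A4), the restriction $\mu<(\sqrt2-1)/\delta$ of [11] can be relaxed to $\mu<\sqrt2/(3\delta)$. No larger bound depending only on $\delta$ is valid. The endpoint fails in Hilbert spaces of dimension at least two, but it is admissible in $L_p$ spaces of dimension at least four, $1<p<2$.

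In every space of the class, the true threshold lies within a factor $24/17$ of $\sqrt2/(3\delta)$. Replacing squared norms by Lyapunov functions, as in (R2), removes the dependence on $\delta$. We have not determined the exact value of $\mu^*(E)$ for every space; the cases $\ell_p^2$ and $\ell_p^3$, for example, remain open.
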